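# Which Experiments Recover Spillover Effects under Noncompliance? A Minimax Theory for Clustered Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Keele (2018) proved that a cluster randomized trial with noncompliance admits no unbiased estimator of the total effect among compliers or of the spillover effects among never-takers and always-takers. We extend this theorem from one design to all designs, and from unbiasedness to minimax error. We characterize the designs that admit unbiased estimators. For two-stage designs with arbitrary cluster sizes, we determine the finite-sample minimax error up to constants and show that the bias is governed by a Müntz-type condition on the numbers of people offered treatment. With $J$ clusters of size $n$, offering treatment to exactly one member of some clusters, and to all but one member of others, gives error of order $J^{-1/2}$ uniformly in $n$. If every partially offered cluster must have more than $k\ge1$ offered and more than $k$ unoffered members, the best error over all designs and estimators is of order $\min\{1,\ k/n+k^2/\log^2J\}$.

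## 1. Introduction

Programs in public health and education are commonly tested by offering them to whole schools or villages. Some people decline the offer and may still benefit because their neighbors accept it. An investigator would then like to know how much of the program's effect reaches those who comply and how much spills over to those who do not. Kang and Keele (2018) showed that a cluster randomized trial (CRT) cannot estimate these effects without bias, and concluded that other designs or stronger assumptions are needed. Their theorem does not say how large the error must be, or which designs avoid it.

Later work on CRTs has added assumptions or settled for bounds. Park and Kang (2023) derive sharp bounds under outcome monotonicity. Bhandari, Li and Daniels (2026) obtain point identification from cross-world restrictions and review approaches based on principal ignorability. Another literature varies the offer within clusters, as in Hudgens and Halloran (2008). Kang and Imbens (2016) and Imai, Jiang and Malani (2021) study local effects defined by the saturations used in the experiment, and DiTraglia et al. (2023) use a random coefficients model. Vazquez-Bare (2023, Proposition 2) shows, for pairs with one-sided noncompliance, that offering treatment to one member identifies mean untreated outcomes by compliance type. Our unbiased estimator extends that idea. Basse and Airoldi (2018), Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) study design-based limits under interference when the assignment determines each unit's exposure. In our problem, both the exposure probabilities and the target subgroup depend on unobserved compliance types.

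We keep the estimands and the finite-population framework of Kang and Keele and make three contributions. First, we give a necessary and sufficient condition for unbiased estimation (Theorem 1) and determine the unavoidable bias in the spillover effects within a factor of two (Theorem 2). Second, in our main result, we express the minimax error through explicit convex programs (Theorem 3). Third, we solve these programs up to constants for the best design that avoids very small offers (Theorem 4). Raising the smallest offer from one person to two already changes the best rate from $J^{-1/2}$ to $1/n+1/\log^2J$.

## 2. Preliminaries: Notation and Assumptions

A useful example is the Kenyan deworming study of Miguel and Kremer (2004). Schools were the clusters, some pupils who were offered medication did not take it, and those pupils could gain from reduced transmission.

### 2.1 Notation and Potential Outcomes

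There are $J\ge2$ clusters of sizes $n_j\ge2$. Put $N=\sum_jn_j$, $w_j=n_j/N$ and $\|w\|=(\sum_jw_j^2)^{1/2}$. For member $i$ of cluster $j$ we observe an offer $Z_{ji}\in\{0,1\}$, a receipt $D_{ji}\in\{0,1\}$ and an outcome $Y_{ji}$. Bold letters denote within-cluster vectors, and $\mathbf e_i$ is the $i$th unit vector. Let $S_j=\sum_iZ_{ji}$ and $p_{js}=P(S_j=s)$.

The population $\mathcal F$ is the fixed collection of potential receipts $D_{ji}(z)$ and potential outcomes $Y_{ji}(\mathbf d)$, $\mathbf d\in\{0,1\}^{n_j}$. A person is a complier (CO), never-taker (NT) or always-taker (AT) according as $(D_{ji}(0),D_{ji}(1))$ is $(0,1)$, $(0,0)$ or $(1,1)$.

### 2.2 Assumptions

- **(A1)** *Randomization.* The joint law of the offers, called the design, is known and does not depend on $\mathcal F$.
- **(A2)** *Compliers in Every Cluster.* Cluster $j$ has at most $\ell_j$ noncompliers, for a given integer $\ell_j\in[n_j/2,\,n_j-1]$.
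- **(A3)** *Exclusion and Boundedness.* $Y_{ji}=Y_{ji}(\mathbf D_j)$, and all potential outcomes lie in $[0,1]$.
- **(A4)** *Personalized, Monotone Compliance.* $D_{ji}=D_{ji}(Z_{ji})$ and $D_{ji}(0)\le D_{ji}(1)$.

The choice $\ell_j=n_j-1$ is the condition of Kang and Keele. Smaller values show that our lower bounds are not caused by a weak instrument. The first part of (A4) is the personalized encouragement assumption of Kang and Imbens (2016). It places no restriction on a CRT, and Section 3.2 shows that it cannot simply be dropped for other designs.

The model consists of all populations satisfying (A2)–(A4). Three further restrictions are common.

- **(A4.1)** *One-Sided Noncompliance.* There are no always-takers.
- **(A5)** *Stratified Interference.* $Y_{ji}(\mathbf d)$ depends only on $d_i$ and $\sum_{i'}d_{i'}$.
- **(A6)** *Monotone Outcomes.* $Y_{ji}(\mathbf d)$ is nondecreasing in $\mathbf d$.

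Our upper bounds use neither (A5) nor (A6), and the populations in our lower bounds satisfy both. All results therefore hold with or without these two assumptions. The one exception is the constant $1/3$ in Proposition 1, which allows (A5) but not (A6).

### 2.3 Regular Designs

Our lower bounds apply to arbitrary designs. For upper bounds, we call a design *regular* if, given $S_j$, the offered set in cluster $j$ is uniform among sets of that size, and if

$$\operatorname{Var}\sum_jg_j(\mathbf Z_j)\le2\sum_jE\,g_j(\mathbf Z_j)^2\quad\text{for all functions }g_j.\tag{1}$$

Inequality (1) holds when clusters are assigned independently. It also holds when fixed numbers of clusters are allocated to arms completely at random and offers are then drawn independently across clusters (Appendix A.1). Thus the usual CRTs, two-stage designs and randomized saturation designs are regular.

## 3. Identification

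### 3.1 Target Causal Estimands

For $t\in\{\mathrm{CO},\mathrm{NT},\mathrm{AT}\}$, let

$$\theta^t=\frac1N\sum_{j,i}\{Y_{ji}(\mathbf D_j(1))-Y_{ji}(\mathbf D_j(0))\}\,I(ji\text{ is of type }t),$$

where $\mathbf D_j(z)=(D_{ji}(z))_i$. The quantities $N\theta^t$ are the three sums in Theorem 2 of Kang and Keele, and $\sum_t\theta^t$ is the intent-to-treat effect. Dividing $\theta^t$ by the population share of type $t$, which a CRT estimates without bias, gives the average effect in that group.

We study the minimax bias and the minimax root mean squared error of a design,

$$\mathsf B^t=\inf_T\sup_{\mathcal F}|ET-\theta^t|,\qquad \mathsf R^t=\inf_T\sup_{\mathcal F}\{E(T-\theta^t)^2\}^{1/2},$$

where $T$ ranges over all functions of the observed data.

### 3.2 Unbiased Estimation Requires Singling Out One Person

**Theorem 1.** *Suppose (A1)–(A4) hold. An unbiased estimator of $\theta^t$ exists if and only if, for every $j$, the vector $\mathbf Z_j$ takes each of the following values with positive probability.*

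| Estimand | Required values of $\mathbf Z_j$ |
|---|---|
| $\theta^{\rm NT}$ | $\mathbf 1$ and every $\mathbf e_i$ |
| $\theta^{\rm AT}$ | $\mathbf 0$ and every $\mathbf 1-\mathbf e_i$ |
| $\theta^{\rm CO}$ | all of the above |

*Under (A4.1), the requirement for $\theta^{\rm NT}$ is unchanged, and $\theta^{\rm CO}$ requires $\mathbf 0$, $\mathbf 1$ and every $\mathbf e_i$.*

A CRT uses only $\mathbf 0$ and $\mathbf 1$, so the impossibility theorem of Kang and Keele is a special case. The reason a single offer helps is simple. If only one person is offered treatment and declines, that person is known to be a never-taker, while the cluster's receipts remain as under control.

For the CRT itself, the bias can be found exactly.

**Proposition 1.** *Suppose (A1)–(A4) hold, and consider a regular design with $S_j\in\{0,n_j\}$ and $p_{j0},p_{jn_j}\ge\kappa>0$. Then $\mathsf B^{\rm NT}=\mathsf B^{\rm AT}=1/4$. If all $\ell_j\ge2n_j/3$, then $\mathsf B^{\rm CO}=1/3$. If (A4.1) is imposed instead, then $\mathsf B^{\rm NT}=\mathsf B^{\rm CO}=1/4$. In each case $\mathsf B^t\le\mathsf R^t\le\mathsf B^t+\|w\|/\sqrt\kappa$.*

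If receipt may depend monotonically on the offers made to peers, with types defined by the assignments $\mathbf 0$ and $\mathbf 1$, these lower bounds hold for every design. To see this, let every assignment other than $\mathbf 1$ produce the receipts $\mathbf D_j(0)$. The two priors in the proof then remain indistinguishable.

### 3.3 A Müntz Condition Governs the Bias

Suppose cluster $j$ has $u$ never-takers and $s$ of its members are offered treatment at random. All $s$ decline with probability

$$h_{js}(u)=\frac{(u)_s}{(n_j)_s},\qquad (u)_s=u(u-1)\cdots(u-s+1).$$

This event also reveals control outcomes of never-takers. We cannot weight by its inverse probability, because $u$ is unknown. We can, however, combine several values of $s$ so that the total weight is close to the desired weight $u/n_j$ for every $u$.

Let $\mathcal S_j=\{1\le s\le\ell_j:p_{js}>0\}$. For coefficients $a_j=(a_{js})_{s\in\mathcal S_j}$, define

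$$\varepsilon_j(a_j)=\max_{u\in\{0,\dots,\ell_j\}}\Big|\frac u{n_j}-\sum_{s\in\mathcal S_j}a_{js}h_{js}(u)\Big|,\qquad \varepsilon_j^*=\min_{a_j}\varepsilon_j(a_j),\qquad \rho_j=\prod_{s\in\mathcal S_j}\Big(1-\frac1s\Big).$$

**Theorem 2.** *Suppose (A1)–(A4) hold, with or without (A4.1). For a regular design with all $p_{jn_j}>0$,*

$$\frac14\sum_jw_j\varepsilon_j^*\le\mathsf B^{\rm NT}\le\frac12\sum_jw_j\varepsilon_j^*,\qquad\text{and}\qquad\frac{\rho_j^2}{24}\le\varepsilon_j^*\le\rho_j .$$

*Hence, along any sequence of such experiments, $\mathsf B^{\rm NT}\to0$ if and only if $\sum_jw_j\rho_j\to0$.*

If all clusters share a set $\mathcal S$ that excludes $1$, the condition reads $\sum_{s\in\mathcal S}1/s\to\infty$, as in Müntz's theorem. Using every offer size between 10% and 100% of the cluster therefore leaves a bias bounded away from zero, however large the experiment.

Neither power of $\rho_j$ can be improved. If $\mathcal S_j=\{k+1,\dots,\ell_j\}$, taking $u=k$ gives $\varepsilon_j^*\ge\rho_j/2$. If $\mathcal S_j=\{2,\dots,2m\}$ with $m\ge2$ and $\ell_j\ge2m^2$, Lemma 3 below gives $\varepsilon_j^*\le40\rho_j^2$.

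In the two-sided model, Theorem 2 also holds for always-takers, with $p_{js}$ replaced by $p_{j,n_j-s}$.

## 4. Estimation

### 4.1 The Minimax Error of a Design

A good approximation may need large coefficients, which inflate the variance. The following convex programs balance the two:

$$\Delta^{\rm NT}=\min_a\Big[\sum_jw_j\varepsilon_j(a_j)+\Big\{\sum_jw_j^2\sum_{s\in\mathcal S_j}\frac{a_{js}^2\,h_{js}(\ell_j)}{p_{js}}\Big\}^{1/2}\Big],\tag{2}$$

$$\Gamma_1=\min_c\Big[\sum_jw_j|1-c_j|+\Big\{\sum_j\frac{w_j^2c_j^2}{p_{jn_j}}\Big\}^{1/2}\Big].\tag{3}$$

In (3) we set $c_j=0$ when $p_{jn_j}=0$, and $0/0=0$. Define $\Delta^{\rm AT}$ and $\Gamma_0$ in the same way, with $p_{js}$ replaced by $p_{j,n_j-s}$ throughout.

**Theorem 3.** *Suppose (A1)–(A4) hold. For every design, $\mathsf R^t\ge\|w\|/8$ for each $t$, and*

$$\mathsf R^{\rm NT}\ge\frac{\Delta^{\rm NT}}{112},\qquad\mathsf R^{\rm AT}\ge\frac{\Delta^{\rm AT}}{112},\qquad\mathsf R^{\rm CO}\ge\frac{\max(\Delta^{\rm NT},\Delta^{\rm AT},\Gamma_0,\Gamma_1)}{112}.$$

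*For every regular design,*

$$\mathsf R^{\rm NT}\le\Delta^{\rm NT}+\Gamma_1,\qquad\mathsf R^{\rm AT}\le\Delta^{\rm AT}+\Gamma_0,\qquad\mathsf R^{\rm CO}\le\Delta^{\rm NT}+\Delta^{\rm AT}+\Gamma_0+\Gamma_1 .$$

*Under (A4.1), the statements for NT and CO hold with $\Delta^{\rm AT}$ deleted.*

For compliers, the bounds match up to a universal constant for every regular design. For never-takers they match, up to a constant depending only on $\kappa$, whenever all $p_{jn_j}\ge\kappa$, because then $\Gamma_1\le\|w\|/\sqrt\kappa$. The same is true for always-takers when all $p_{j0}\ge\kappa$.

The estimator is explicit. Write $y_{ji}=Y_{ji}-1/2$. Let $W_j$ be the mean of $y_{ji}$ over the offered members if $S_j\ge1$ and all of them decline, and let $W_j=0$ otherwise. With $a$ and $c$ solving (2) and (3), set

$$\widehat\theta^{\rm NT}=\sum_jw_j\Big[\frac{c_jI(S_j=n_j)}{p_{jn_j}}\cdot\frac1{n_j}\sum_i(1-D_{ji})y_{ji}-\sum_{s\in\mathcal S_j}\frac{a_{js}I(S_j=s)}{p_{js}}W_j\Big].\tag{4}$$

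This estimator discards the outcomes of every partially offered cluster in which someone accepts the offer. By Theorem 3, using those outcomes can improve the worst-case error by at most a constant factor in the matching cases, even under (A5) and (A6).

Pairing a bias–variance program with a two-point lower bound by duality is an established method (Donoho, 1994; Juditsky and Nemirovski, 2009; Polyanskiy, Suresh and Wu, 2017; Polyanskiy and Wu, 2019). The step specific to our problem is to construct finite populations for which the full data distinguish the two hypotheses only through the functions $h_{js}$.

**Corollary 1.** *Draw the $S_j$ independently and uniformly from the list $(0,1,n_j-1,n_j)$, and choose the offered sets uniformly. Then $\mathsf R^t\le8\|w\|$ for each $t$, which is within a factor of 64 of the best possible over all designs.*

### 4.2 Without Single Offers, the Best Rate Is Logarithmic

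Now let $n_j=n$ and $\ell_j=\ell$ for all $j$. For an integer $k\ge1$, let $\mathcal D_k$ be the class of all designs with $p_{js}=0$ whenever $1\le\min(s,n-s)\le k$.

**Theorem 4.** *Suppose (A1)–(A4) hold. There are universal constants $C_1,C_2>0$ such that, for all $J,n,\ell,k$ and each $t$,*

$$C_1r\le\inf_{\mathcal D_k}\mathsf R^t\le C_2r,\qquad r=\min\Big\{1,\ \frac kn+\frac{k^2}{\log^2J}\Big\}.$$

*For NT and CO the same holds under (A4.1). For these two types, the lower bound applies to every design with $\sum_j\sum_{s=1}^{\min(k,\ell)}p_{js}\le1$.*

For a small target error $\delta$, a design in $\mathcal D_k$ thus needs $n$ of order at least $k/\delta$ and $\log J$ of order at least $k/\sqrt\delta$. The design of Corollary 1 needs only $J$ of order $\delta^{-2}$. Independent offers give a sharp threshold.

**Corollary 2.** *Fix $\alpha\in(0,1)$. Independently and with equal probabilities, let each cluster receive no offers, offers for everyone, or independent Bernoulli$(\alpha)$ offers. Suppose $n\to\infty$ and $n^{-1}\log J\to\beta$. Then $\mathsf R^{\rm NT}\to0$ if $\beta>-\log(1-\alpha)$, and $\liminf\mathsf R^{\rm NT}>0$ if $\beta<-\log(1-\alpha)$.*

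## 5. Application: Planning a Deworming Trial

Consider a hypothetical trial on the scale of the Kenyan study, with 75 schools of 400 pupils and one-sided noncompliance.

Suppose first that the saturations are 0, 25, 50, 75 and 100 percent. Use the first pair of priors in the proof of Proposition 1, with exactly 200 never-takers per school. Each of $\theta^{\rm NT}$ and $\theta^{\rm CO}$ equals $0$ under one prior and $1/2$ under the other. A partially offered school can distinguish the priors only if nobody accepts, which has probability at most $2^{-100}$. Every estimator therefore has worst-case mean squared error at least $(1-75\cdot2^{-100})/16$, so its root mean squared error exceeds $0.249$.

Suppose instead that 25 schools receive no offers, 25 receive one offer, and 25 receive offers for everyone. The unbiased estimators in Appendix A.3, with the variance bound in Appendix A.1, have root mean squared error below $0.15$ for $\theta^{\rm NT}$ and below $0.18$ for $\theta^{\rm CO}$. A trial a hundred times larger would divide these two bounds by ten and leave the first lower bound above $0.249$.

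## 6. Conclusion

The obstacle found by Kang and Keele has a definite size and persists under ordinary saturation designs. Within our model, it is removed by assignments that treat one member of a cluster differently from all the others.

The results have three limitations. The remedy requires that a person respond to a lone offer as to a cluster-wide one. The rates are worst-case rates, and the logarithmic lower bound uses clusters in which never-takers are rare, so a known lower bound on their share could permit faster estimation. Finally, we consider only binary offers. A placebo arm that reveals compliance types, as in Nickerson (2008), is a different remedy when it is feasible.

## Appendix A: Proofs

### A.1 Symmetry and Regularity

*Symmetry.* Replace $Z$ by $1-Z$, $D(z)$ by $1-D(1-z)$, and $Y(\mathbf d)$ by $1-Y(\mathbf 1-\mathbf d)$. This map preserves (A2)–(A4), (A5), (A6) and every individual effect. It exchanges never-takers with always-takers and $p_{js}$ with $p_{j,n_j-s}$. Statements about $\theta^{\rm AT}$, $\Delta^{\rm AT}$ and $\Gamma_0$ therefore follow from their counterparts.

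*Inequality (1) under complete randomization.* Allocate $J$ arm labels by a uniform permutation $\sigma$, and put $G_{jl}=E\{g_j\mid\sigma(j)=l\}$. By Hoeffding (1951), $\operatorname{Var}\sum_jG_{j\sigma(j)}$ equals $(J-1)^{-1}$ times the sum of squares of the doubly centered matrix $G$. It is therefore at most $\frac J{J-1}\sum_jEG_{j\sigma(j)}^2$. Adding $\sum_jE\operatorname{Var}(g_j\mid\sigma)$ gives (1) with constant $J/(J-1)\le2$.

### A.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* If $\mathbf Z_j=\mathbf e_i$, then $D_{ji}=0$ exactly when $ji$ is a never-taker, and in that case $\mathbf D_j=\mathbf D_j(0)$. Hence

$$\frac1N\sum_{j,i}(1-D_{ji})Y_{ji}\Big\{\frac{I(\mathbf Z_j=\mathbf 1)}{P(\mathbf Z_j=\mathbf 1)}-\frac{I(\mathbf Z_j=\mathbf e_i)}{P(\mathbf Z_j=\mathbf e_i)}\Big\}$$

is unbiased for $\theta^{\rm NT}$. Symmetry handles $\theta^{\rm AT}$, which is zero under (A4.1). Subtracting these from the Horvitz–Thompson estimator of the intent-to-treat effect handles $\theta^{\rm CO}$.

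For necessity, fix $ji$ and make everyone else a complier with outcome zero. Consider four populations, indexed by the type of $ji$ (NT or CO) and by $b\in\{0,1\}$. Suppose that under each possible assignment the data either do not depend on the type or do not depend on $b$. Then the mixed difference of $ET$ over the four populations vanishes for every $T$. No estimand with a nonzero mixed difference can then be estimated without bias. We use this observation twice.

(i) Let the outcome of $ji$ be $b$ if nobody in the cluster takes treatment, and $1$ otherwise. Both $\theta^{\rm NT}$ and $\theta^{\rm CO}$ have mixed difference $\pm1/N$. If $\mathbf Z_j\ne\mathbf e_i$, then either $Z_{ji}=0$, which hides the type, or a peer is offered treatment, which hides $b$. So $\mathbf e_i$ is required for both estimands.

(ii) Let the outcome of $ji$ be $1$ if $ji$ takes treatment, $b$ if everyone except $ji$ takes it, and $0$ otherwise. Then $\theta^{\rm NT}$ has mixed difference $\pm1/N$. If $\mathbf Z_j\neq\mathbf 1$, then either $Z_{ji}=0$ or a peer is not offered treatment, which hides $b$. So $\mathbf 1$ is required for $\theta^{\rm NT}$.

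Finally, take (i) with $ji$ a complier. Then $\theta^{\rm CO}$ depends on $b$, which is visible only when $\mathbf Z_j=\mathbf 0$. So $\mathbf 0$ is required for $\theta^{\rm CO}$, and so is $\mathbf 1$, by symmetry within all-complier populations. Every population used so far satisfies (A4.1). Symmetry gives the remaining requirements. ∎

*Proof of Proposition 1.* For one person, write $D_z=D_{ji}(z)$ and $y_z=Y_{ji}(\mathbf D_j(z))-1/2$, so that $|y_z|\le1/2$. Checking each type shows that

$$\big|I(\mathrm{NT})(y_1-y_0)-\{(1-D_1)y_1-\tfrac12(1-D_0)y_0\}\big|\le\tfrac14,$$

$$\big|I(\mathrm{CO})(y_1-y_0)-\tfrac23\{D_1y_1-(1-D_0)y_0\}\big|\le\tfrac13.$$

Under (A4.1), also $|I(\mathrm{CO})(y_1-y_0)-(D_1y_1-y_0/2)|\le1/4$. In each case the population mean of the approximating expression has an unbiased Horvitz–Thompson estimator, with variance at most $\|w\|^2/\kappa$ by (1). This proves the upper bounds.

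For the lower bounds we use the following fact: if two priors on $\mathcal F$ induce the same law of the data, then $\mathsf B^t$ is at least half the difference of the prior means of $\theta^t$.

Independently in each cluster, draw an ordered partition into never-takers and compliers, uniformly among those with both parts of size at least $n_j-\ell_j$. Let all outcomes be $1$ if anyone takes treatment. If nobody does, let the outcome be $I(\mathrm{NT})$ under the first prior and $I(\mathrm{CO})$ under the second. The two parts are exchangeable, so the laws of the data agree. For each of $\theta^{\rm NT}$ and $\theta^{\rm CO}$, the two prior means are $0$ and $1/2$.

For the constant $1/3$, partition in the same way into all three types. Let the outcomes at $(\mathbf D_j(1),\mathbf D_j(0))$ be $(I(\mathrm{CO}),I(\mathrm{NT}))$ under one prior and $(I(\mathrm{AT}),I(\mathrm{CO}))$ under the other. This is compatible with (A5), because the two receipt vectors have different sums. Exchanging CO with AT shows that the data from a fully offered cluster have the same law under both priors. Exchanging CO with NT does the same for an unoffered cluster. The prior means of $\theta^{\rm CO}$ are $\pm1/3$. ∎

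### A.3 An Estimator and a Pair of Priors

*The estimator.* Let $u_j$ be the number of never-takers in cluster $j$. Let $\bar y_j$ be their mean value of $Y_{ji}(\mathbf D_j(0))-1/2$, with $\bar y_j=0$ if $u_j=0$.

All offered members decline exactly when all of them are never-takers. On that event $\mathbf D_j=\mathbf D_j(0)$, and in a regular design the offered set is a uniform sample of the never-takers. Since $h_{js}$ is nondecreasing on the nonnegative integers,

$$E(W_j\mid S_j=s)=h_{js}(u_j)\bar y_j,\qquad E(W_j^2\mid S_j=s)\le h_{js}(\ell_j)/4 .$$

The second part of (4) therefore estimates $\xi^{\rm NT}=\sum_jw_j(u_j/n_j)\bar y_j$ with bias at most $\frac12\sum_jw_j\varepsilon_j(a_j)$. By (1), its standard deviation is at most the square root term in (2). For the optimal $a$, its root mean squared error is at most $\Delta^{\rm NT}$.

In the same way, suppose $|A_j|\le1/2$ and $A_j$ is observed when $S_j=n_j$. Then $\sum_jw_jc_jA_jI(S_j=n_j)/p_{jn_j}$ estimates $\sum_jw_jA_j$ with root mean squared error at most $\Gamma_1$ for the optimal $c$. It is unbiased when all $c_j=1$.

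With $D_z$ and $y_z$ as above and $\xi^{\rm AT}=N^{-1}\sum I(\mathrm{AT})y_1$, we have

$$\theta^{\rm NT}=\frac1N\sum(1-D_1)y_1-\xi^{\rm NT},\qquad\theta^{\rm CO}=\frac1N\sum D_1y_1-\frac1N\sum(1-D_0)y_0+\xi^{\rm NT}-\xi^{\rm AT}.\tag{5}$$

Each term has one of the two forms just treated, or is the image of one under the symmetry.

*The priors.* Fix $\eta\in\{1,1/2\}$ and vectors $\nu_j$ on $\{0,\dots,\ell_j\}$ with $\|\nu_j\|_1\le1$. Clusters are drawn independently, so we drop the index $j$. Put $\mu_s=\sum_uh_s(u)\nu(u)$, with $h_0=1$.

Reset $\nu(0)=-\sum_{u\ge1}\nu(u)$. This leaves $\mu_s$ unchanged for $s\ge1$, and gives $\mu_0=0$ and $\|\nu\|_1\le2$. Define

$$q(u)=\frac\eta2|\nu(u)|+\Big(1-\frac\eta2\|\nu\|_1\Big)I(u=\ell),\qquad P_\pm(U=u,X=b)=\frac{q(u)}2\pm(2b-1)\frac{\eta^2\nu(u)}4$$

for $b\in\{0,1\}$. These are probability distributions. Given $(U,X)$, choose $U$ never-takers uniformly and make the other members compliers. Every member has outcome $X$ if nobody takes treatment, and outcome $1$ otherwise. These populations satisfy (A2)–(A6) and (A4.1).

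The cluster contributes $w(U/n)(1-X)$ to $\theta^{\rm NT}$ and $w(1-U/n)(1-X)$ to $\theta^{\rm CO}$. Since $\mu_0=0$, the two prior means of either estimand differ by

$$\frac{\eta^2}2\Big|\sum_jw_j\mu_{j1}\Big|.\tag{6}$$

Now fix any offer vector with $s$ offers. The set of takers has the same law under both priors, and if it is nonempty, all outcomes equal $1$. It is empty with probability $\alpha_s=\sum_uq(u)h_s(u)$, which is zero for $s>\ell$. When it is empty, the only remaining datum is $X$, and

$$P_\pm(X=1\mid\text{no takers})=\frac{1\pm x_s}2,\qquad x_s=\frac{\eta^2\mu_s}{2\alpha_s}.\tag{7}$$

### A.4 Three Approximation Lemmas

For a finite set $\mathcal S$ of positive integers, write $\rho(\mathcal S)=\prod_{s\in\mathcal S}(1-1/s)$.

Lemma 1 is a discrete version of the recursion of von Golitschek (1983). Lemma 2 uses the classical Blaschke product method of Müntz approximation (Newman, 1974; Borwein and Erdélyi, 1995). Lemma 3 damps an interpolant by a power of a Chebyshev-type kernel, a device familiar from work on approximate degree (Sherstov, 2018).

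**Lemma 1.** *If $\mathcal S\subseteq\{1,\dots,\ell\}$, some $f(u)=u-\sum_{s\in\mathcal S}b_s(u)_s$ satisfies $0\le f\le\ell\rho(\mathcal S)$ on $\{0,\dots,\ell\}$.*

*Proof.* If $1\in\mathcal S$, take $f=0$. Otherwise start from $f(u)=u$ and insert the elements of $\mathcal S$ in decreasing order. Suppose $f(u)=u-\sum_{v>s}b_v(u)_v$ lies in $[0,M]$ on $\{0,\dots,\ell\}$. Set

$$g(u)=u-\sum_{v>s}\frac{s-1}{s-v}\,b_v(u)_v-b_s(u)_s,$$

with $b_s$ chosen so that $g(\ell)=0$. The identity $u\{(u)_v-(u-1)_v\}=v(u)_v$ gives $sg(u)-u\{g(u)-g(u-1)\}=(s-1)f(u)$. Equivalently,

$$g(u-1)=\Big(1-\frac su\Big)g(u)+\frac su\Big(1-\frac1s\Big)f(u).$$

For $s\le u\le\ell$ this is a convex combination of $g(u)$ and $(1-1/s)f(u)$. Downward induction gives $0\le g\le(1-1/s)M$ on $\{s-1,\dots,\ell\}$. For $0\le u\le s-1$ we have $g(u)=u\le g(s-1)$, so the same bounds hold there. ∎

**Lemma 2.** *Every $f(x)=x-\sum_{s\in\mathcal S}b_sx^s$ satisfies $\max_{[0,1]}|f|\ge\rho(\mathcal S)^2/12$.*

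*Proof.* We may assume $1\notin\mathcal S$. By partial fractions,

$$F(z)=\frac1{(1+z)^2}\prod_{s\in\mathcal S}\frac{s-z}{s+z}$$

is the Laplace transform of a real, exponentially decaying function $\phi$ on $[0,\infty)$. Since $F$ vanishes on $\mathcal S$,

$$\int_0^\infty f(e^{-v})\phi(v)\,dv=F(1)=\frac14\prod_{s\in\mathcal S}\frac{s-1}{s+1}\ge\frac{\rho(\mathcal S)^2}4 .$$

It remains to show that $\|\phi\|_1\le3$. Put $v_0=2\sum_{s\in\mathcal S}1/s$ and $G(y)=e^{iv_0y}F(iy)$. Then $G(y)=e^{i\chi(y)}(1+iy)^{-2}$ with $\chi(y)=v_0y-2\sum_s\arctan(y/s)$, and

$$0\le\chi'(y)=\sum_{s\in\mathcal S}\frac{2y^2}{s(s^2+y^2)}\le|y|\sum_{s\ge2}s^{-2}\le|y|.$$

Hence $|G|^2=(1+y^2)^{-2}$ and $|G'|^2\le2y^2(1+y^2)^{-2}+8(1+y^2)^{-3}$. By Cauchy–Schwarz and Plancherel,

$$\|\phi\|_1^2\le\pi\int\{1+(v-v_0)^2\}\phi(v)^2dv=\frac12\int_{\mathbb R}(|G|^2+|G'|^2)\le\frac12\Big(\frac\pi2+\pi+3\pi\Big)<9.\qquad∎$$

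**Lemma 3.** *Let $k\ge1$ and $m\ge2$ be integers with $2km^2\le\ell$. Some $f(u)=u-\sum_{s=k+1}^{2km}b_s(u)_s$ satisfies $0\le f\le10\ell/m^2$ on $\{0,\dots,\ell\}$.*

*Proof.* Put $\lambda=\ell/m^2\ge2k$. Define a polynomial $\psi$ of degree $m-1$ by

$$\psi(\ell\sin^2v)=\frac{\sin^2(mv)}{m^2\sin^2v}.$$

Then $0\le\psi(u)\le\lambda/u$ on $(0,\ell]$, and $\psi(u)=\prod_{l=1}^{m-1}(1-u/r_l)$ with $r_l=\ell\sin^2(l\pi/m)$. The smallest root satisfies $4\lambda\le r_1\le\pi^2\lambda$. Also $\sum_l1/r_l=-\psi'(0)=(m^2-1)/(3\ell)\le1/(3\lambda)$. At $u_0=3\lambda/2$ we therefore have $\psi(u_0)\ge1-u_0\sum_l1/r_l\ge1/2$.

The power series of $\psi^{-2k}$ has nonnegative coefficients, so all its derivatives are nonnegative on $[0,r_1)$. Let $Q$ be the polynomial of degree at most $k-1$ that interpolates $\psi^{-2k}$ at $1,\dots,k$. Its Newton form is

$$Q(u)=\sum_{i=0}^{k-1}\gamma_i\prod_{l=1}^i(u-l),\qquad\gamma_i\ge0.$$

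Together with the interpolation remainder formula, this gives $0\le Q\le\psi^{-2k}$ on $[k,r_1)$.

Take $f(u)=u\,\psi(u)^{2k}Q(u)$. Its degree is at most $2km$, and $f(u)=u$ for $u=0,\dots,k$, so it has the required form. At integers $0\le u<r_1$ we have $0\le f(u)\le u\le\pi^2\lambda$.

For $r_1\le u\le\ell$ and $1\le l\le k$, we have $1\le(u-l)/(u_0-l)\le u/\lambda$. So $0\le Q(u)\le(u/\lambda)^{k-1}Q(u_0)\le(u/\lambda)^{k-1}4^k$, and

$$0\le f(u)\le u(\lambda/u)^{2k}(u/\lambda)^{k-1}4^k=\lambda(4\lambda/u)^k\le\lambda.\qquad∎$$

We will pass from the integer grid to the unit interval by the identity

$$E\,h_s(U)=h_s(\ell)\,x^s\qquad\text{for }U\sim\mathrm{Binomial}(\ell,x).\tag{8}$$

### A.5 Proof of Theorem 2

Estimator (4), with $c_j=1$ and $a_j$ minimizing $\varepsilon_j$, gives the upper bound on $\mathsf B^{\rm NT}$.

By duality between the maximum norm and the $1$-norm, there are vectors $\nu_j$ with $\|\nu_j\|_1\le1$, $\mu_{js}=0$ for $s\in\mathcal S_j$, and $\mu_{j1}=\varepsilon_j^*$. Use the priors of Appendix A.3 with $\eta=1$. By (7), the data have the same law under both. By (6), $\mathsf B^{\rm NT}\ge\frac14\sum_jw_j\varepsilon_j^*$.

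Dividing the polynomial of Lemma 1 by $n_j$ gives $\varepsilon_j^*\le\rho_j$. In the other direction, apply (8) to the best approximation and divide by $\ell_j/n_j\ge1/2$. The result is a polynomial as in Lemma 2 that is bounded by $2\varepsilon_j^*$ on $[0,1]$. Hence $\varepsilon_j^*\ge\rho_j^2/24$. The last claim follows because $\sum_jw_j\rho_j^2\ge(\sum_jw_j\rho_j)^2$. ∎

### A.6 Proof of Theorem 3 and Corollary 1

The upper bounds follow from Appendix A.3, decomposition (5) and Minkowski's inequality. We prove the lower bounds in four steps. Write $\mathsf R=\mathsf R^t$ and $\theta=\theta^t$, with $t$ equal to NT or CO.

*Step 1: $\mathsf R\ge\|w\|/8$.* For NT, fix $\ell_j$ never-takers in cluster $j$ and make the rest compliers. For CO, make everyone a complier. Draw $X_j$ uniformly from $\{0,1/2\}$ and $X_j'$ uniformly from $\{1/2,1\}$, all independently. Let every outcome in cluster $j$ be $X_j$ if nobody takes treatment, $X_j'$ if the number of takers is at least the number of compliers, and $1/2$ otherwise.

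Then $\theta=\sum_jw_jf_j(X_j'-X_j)$ with constants $f_j\ge1/2$. Given the offers, the data involve at most one of $X_j$ and $X_j'$ for each $j$. Each has variance $1/16$, so the posterior variance of $\theta$ is at least $\|w\|^2/64$.

*Step 2: two priors.* Consider two priors under which clusters are independent and cluster $j$ contributes to $\theta$ an amount in $[0,w_j]$. Let the prior means of $\theta$ differ by $\delta$. Suppose the induced laws $Q_\pm$ of the data have finite support and $\mathrm{KL}(Q_+\|Q_-)\le1/4$. We claim that

$$\delta\le14\,\mathsf R.\tag{9}$$

Let $T$ have worst-case root mean squared error $R$, and let $\bar\theta$ be the midpoint of the prior means. Under either prior, the standard deviation of $\theta$ is at most $\|w\|/2$. Thus $\{E_\pm(T-\bar\theta)^2\}^{1/2}\le R+\|w\|/2+\delta/2$. Also $\sum(\sqrt{Q_+}-\sqrt{Q_-})^2\le\mathrm{KL}(Q_+\|Q_-)\le1/4$. By Cauchy–Schwarz,

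$$\delta-2R\le\Big|\sum(T-\bar\theta)(\sqrt{Q_+}+\sqrt{Q_-})(\sqrt{Q_+}-\sqrt{Q_-})\Big|\le R+\frac{\|w\|}2+\frac\delta2 .$$

So $\delta\le6R+\|w\|$, and Step 1 gives (9).

We will use two facts about divergences. Given the offers, the clusters' data are independent, so the divergence is the expected sum of the clusterwise divergences, whatever the design. Also, for $|x|\le1/2$, the divergence between Bernoulli laws with means $(1\pm x)/2$ is $x\log\frac{1+x}{1-x}\le4x^2$.

*Step 3: duality.* For vectors $g_j,h_{js}$ and weights $\omega_{js}>0$,

$$\min_a\Big[\sum_jw_j\Big\|g_j-\sum_sa_{js}h_{js}\Big\|_\infty+\Big(\sum_{j,s}\frac{w_j^2a_{js}^2}{\omega_{js}}\Big)^{1/2}\Big]=\max\Big\{\sum_jw_j\langle g_j,\nu_j\rangle:\ \|\nu_j\|_1\le1,\ \sum_{j,s}\omega_{js}\langle h_{js},\nu_j\rangle^2\le1\Big\}.\tag{10}$$

To see this, put $b_{js}=w_ja_{js}/\sqrt{\omega_{js}}$. The left side equals

$$\inf_b\max_{\|\nu_j\|_1\le1}\Big[\sum_jw_j\langle g_j,\nu_j\rangle-\sum_{j,s}b_{js}\sqrt{\omega_{js}}\langle h_{js},\nu_j\rangle+\|b\|_2\Big].$$

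The bracket is continuous, convex in $b$ and affine in $\nu$, and $\nu$ ranges over a compact convex set. The minimax theorem lets us exchange the two operations. The infimum over $b$ of the last two terms is $0$ if the quadratic constraint in (10) holds, and $-\infty$ otherwise.

*Step 4: the bounds.* Apply (10) with $g_j=h_{j1}$ and $\omega_{js}=p_{js}/h_{js}(\ell_j)$ for $s\in\mathcal S_j$. Use the maximizer in the priors of Appendix A.3, with $\eta=1/2$. By (6), $\delta=\Delta^{\rm NT}/8$ for both $\theta^{\rm NT}$ and $\theta^{\rm CO}$.

Here $q\ge|\nu|/4$ and $q(\ell)\ge1/2$. Hence $|\mu_s|\le4\alpha_s$, $|x_s|\le1/2$ and $\alpha_s\ge h_s(\ell)/2$. By (7), a cluster with $s\in\mathcal S_j$ offers has divergence at most

$$4\alpha_sx_s^2=\frac{\mu_s^2}{16\alpha_s}\le\frac{\mu_s^2}{8h_s(\ell)}.$$

Clusters with $s=0$ or $s>\ell$ contribute nothing. By the constraint in (10), the total divergence is at most $1/8$. So (9) gives $\Delta^{\rm NT}\le112\,\mathsf R$.

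Next, (10) on one-point sets gives numbers $\nu_j\in[-1,1]$ with $\sum_jw_j\nu_j=\Gamma_1$ and $\sum_jp_{jn_j}\nu_j^2\le1$. Make everyone a complier. Let the outcomes in cluster $j$ be $X_j$ if everyone takes treatment and $0$ otherwise, where $X_j$ is Bernoulli with mean $(1\pm\nu_j/4)/2$. Then $\delta=\Gamma_1/4$ and the divergence is at most $1/4$, so $\Gamma_1\le56\,\mathsf R^{\rm CO}$.

Symmetry gives the remaining bounds. The populations used for $\Delta^{\rm NT}$, $\Gamma_1$ and $\Gamma_0$ all satisfy (A4.1). ∎

For Corollary 1, take $a_{j1}=1$, all other $a_{js}=0$, and $c_j=1$. Each of the four programs then has value at most $2\|w\|$. ∎

### A.7 Proof of Theorem 4 and Corollary 2

*Lower bound.* By Theorem 3 and symmetry, it suffices to bound $\Delta=\Delta^{\rm NT}$ from below when $\sum_{s=1}^{\min(k,\ell)}M_s\le1$, where $M_s=\sum_jp_{js}\le J$.

Take a minimizer of (2), extended by zero outside $\mathcal S_j$, and put $\bar a_s=J^{-1}\sum_ja_{js}$. The triangle inequality and Cauchy–Schwarz give

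$$\max_u\Big|\frac un-\sum_s\bar a_sh_s(u)\Big|+V\le\Delta,\qquad V^2=\sum_s\frac{\bar a_s^2h_s(\ell)}{M_s}.$$

By Cauchy–Schwarz again, $|\sum_{s\le k}\bar a_sh_s(u)|\le V$. Therefore

$$\max_u\Big|\frac un-\sum_{k<s\le\ell}\bar a_sh_s(u)\Big|\le\Delta,\qquad|\bar a_s|\,h_s(\ell)\le\sqrt J\,\Delta.\tag{11}$$

Taking $u=\min(k,\ell)$ gives $\Delta\ge\min(k/n,1/2)$.

Now apply (8) to (11) and divide by $\ell/n$. We obtain $f(x)=x-\sum_{s>k}b_sx^s$ with $|f|\le2\Delta$ on $[0,1]$ and $|b_s|\le2\sqrt J\Delta$. Let $f_L$ be its truncation at degree $L=\lceil\log_2J\rceil\le3\log J$. On $[0,1/2]$,

$$|f_L|\le2\Delta+2\sqrt J\Delta\,2^{-L}\le4\Delta .$$

Apply Lemma 2 to $2f_L(x/2)$ with $\mathcal S=\{k+1,\dots,L\}$, for which $\rho(\mathcal S)=\min(1,k/L)$. This gives $\Delta\ge\min(1,k/L)^2/96$. The two bounds on $\Delta$ together prove the lower bound.

*Upper bound.* Let $M=\min\{\sqrt{\ell/(2k)},\ \log J/(14k)\}$. If $M<2$, then $r\ge1/784$, and a CRT with the estimator $T=0$ suffices.

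Otherwise put $m=\lfloor M\rfloor\ge M/2$ and $L=2km$. Then $L\le\ell/m\le\ell/2$ and $L\le(\log J)/7$. Draw the $S_j$ independently and choose the offered sets uniformly. Give probability $1/4$ to each of $0$ and $n$, and spread probability $1/4$ evenly over each of $\{k+1,\dots,L\}$ and $\{n-L,\dots,n-k-1\}$. This design is regular and belongs to $\mathcal D_k$.

Lemma 3 supplies coefficients $a_{k+1},\dots,a_L$ with approximation error at most $\varepsilon=10/m^2$. By (8), the polynomial

$$P(x)=h_1(\ell)x-\sum_sa_sh_s(\ell)x^s$$

is bounded by $\varepsilon$ on $[0,1]$. Bernstein's inequality (see Borwein and Erdélyi, 1995) states that a polynomial of degree at most $L$, bounded by $\varepsilon$ on $[-1,1]$, is bounded by $\varepsilon\varrho^L$ on the ellipse $|\zeta-1|+|\zeta+1|\le\varrho+1/\varrho$, for $\varrho\ge1$. Taking $\zeta=2z-1$ and $\varrho=6$ gives $|P(z)|\le6^L\varepsilon$ on $|z|=1$. Parseval's identity then gives $\sum_sa_s^2h_s(\ell)^2\le36^L\varepsilon^2$.

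For $s\le L$ we have $h_s(\ell)\ge\{(\ell-s)/n\}^s\ge4^{-L}$. The quantity under the square root in (2) is thus at most

$$\frac{4L}J\,144^L\varepsilon^2\le\frac{576^L}J\,\varepsilon^2\le\varepsilon^2,$$

because $576<e^7$. So $\Delta^{\rm NT}=\Delta^{\rm AT}\le20/m^2$, while $\Gamma_0,\Gamma_1\le2/\sqrt J$. Finally, $m^{-2}\le4\max(4k/n,\ 196k^2/\log^2J)$, and $J^{-1/2}$ is at most a universal constant times $1/\log^2J$. Theorem 3 and the trivial bound $\mathsf R^t\le1$ complete the proof. ∎

*Proof of Corollary 2.* If $\beta>-\log(1-\alpha)$, then $Jp_{j1}=Jn\alpha(1-\alpha)^{n-1}/3\to\infty$. Theorem 3 gives $\mathsf R^{\rm NT}\le(Jp_{j1})^{-1/2}+(3/J)^{1/2}\to0$.

Now suppose $\beta<-\log(1-\alpha)$. For $0<\epsilon<\alpha$, Chernoff's bound gives $P\{\mathrm{Binomial}(n,\alpha)\le\epsilon n\}\le e^{-nK(\epsilon)}$, where $K(\epsilon)$ is the divergence of Bernoulli$(\epsilon)$ from Bernoulli$(\alpha)$. As $\epsilon\to0$, $K(\epsilon)\to-\log(1-\alpha)$, so we can fix $\epsilon$ with $K(\epsilon)>\beta$. With $k=\lfloor\epsilon n\rfloor$, the last condition of Theorem 4 holds for large $n$. Hence $\liminf\mathsf R^{\rm NT}\ge C_1\epsilon$. ∎
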